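# A note on the second best assignment in a Monge matrix

Claude

*Autonomous unpublished manuscript*

Butkovič proved that, for a normal Monge matrix, some adjacent transposition has maximum weight among all permutations other than the identity. This solves the parity assignment problem for Monge matrices in linear time. We give a simpler proof, which does not assume normality. After constants are added to the columns, every permutation other than the identity is dominated row by row by an adjacent transposition. No normal form theorem, cycle decomposition or sequence of exchanges is needed. For completeness, we also prove Butkovič's companion result for diagonally dominant symmetric matrices.

*Keywords:* Parity assignment problem; Monge matrix; Second best assignment; Adjacent transposition

## 1. Introduction

The assignment problem (AP) asks for a heaviest way of matching the rows of a square matrix with its columns. If the matching, viewed as a permutation, must have a given parity, then the standard algorithms no longer suffice. Even deciding whether both parities occur among the optimal permutations is equivalent to the even cycle problem for digraphs, whose polynomial solution is a deep result (see [3,9]). For Monge matrices, Butkovič [3] showed that only $n$ permutations need to be examined. The aim of this note is to simplify his proof.

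Throughout, $n\ge 2$, $N=\{1,\dots,n\}$ and $P_n$ is the set of permutations of $N$. The *weight* of $\pi\in P_n$ with respect to $A=(a_{ij})\in\mathbb R^{n\times n}$ is

$$w(A,\pi)=\sum_{i\in N}a_{i,\pi(i)}.$$

As in [3], $ap(A)$ is the set of heaviest permutations in $P_n$, and $ap^*(A)$ is the set of heaviest permutations in $P_n-\{id\}$. For $1\le k<n$, we write $\tau_k$ for the *adjacent transposition* that exchanges $k$ and $k+1$. We consider two problems.

**Parity Assignment Problem (PAP)** Find a heaviest even permutation and a heaviest odd permutation.

**Weak Parity Assignment Problem (WPAP)** Decide whether these two permutations have the same weight.

The second problem comes from max-algebra, where a negative answer characterizes the regular matrices [5].

We call $A$ *diagonally dominant* if $id\in ap(A)$, and *normal* if its diagonal is zero and none of its entries is positive. It is *Monge* if

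$$a_{rs}-a_{rj}\ \ge\ a_{is}-a_{ij}\qquad\text{whenever } i\le r \text{ and } j\le s. \tag{1}$$

The main result of [3], Theorem 3 there, is the following.

**THEOREM 1** *For every normal Monge matrix $A$, the set $ap^*(A)$ contains an adjacent transposition.*

The proof in [3] has three stages. It discards all but one nontrivial cycle of a permutation, repeatedly shortens that cycle until its length is two, and finally makes the two remaining indices adjacent. To reach arbitrary Monge matrices, it quotes their diagonal dominance [2] and the existence of a normal form. Cycle shortening is also used by Gaubert and Niv [4, Lemma 3.6 and Proposition 3.9] to prove diagonal dominance.

The shortest alternative known to us is the sorting argument for the rearrangement inequality (see Vince [10]). Exchanging two neighbouring values of a permutation that are out of order does not decrease its weight, and it removes one inversion. Repeated exchanges therefore lead to $id$, and the last permutation before $id$ is an adjacent transposition. We have not seen this applied to PAP, but it also proves Theorem 1, without normality.

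Both arguments improve a permutation step by step. The proof in Section 2 names the competing transposition at the outset and makes one comparison in each row. It needs no intermediate permutations and no termination argument, and it gives diagonal dominance at the same time.

The column constants that we use are not new. They come from the dual solution associated with the north-west corner rule for Monge transportation problems [6]; explicit formulae can be found in [8] and, for assignment games, in [7]. Our contribution is the observation that these constants also settle the second best assignment, row by row. No cited result is used in the proofs below.

## 2. PAP for Monge matrices

The following statement contains Theorem 1.

**THEOREM 2** *If $A\in\mathbb R^{n\times n}$ is Monge, then for every $\pi\in P_n-\{id\}$ there is a $k<n$ such that*

$$w(A,\pi)\le w(A,\tau_k)\le w(A,id).$$

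*In particular, $id\in ap(A)$ and $ap^*(A)$ contains an adjacent transposition.*

*Proof* Adding a constant to a column preserves (1) and changes all weights equally. Adjusting columns $2,\dots,n$ in turn, we may thus assume that $a_{j,j+1}=a_{jj}$ for all $j<n$. By (1), the difference $a_{i,j+1}-a_{ij}$ is non-decreasing in $i$, and it now vanishes at $i=j$. So every row rises up to the diagonal and falls after it:

$$a_{i1}\le\dots\le a_{ii}=a_{i,i+1}\ge\dots\ge a_{in} \tag{2}$$

(the last row ends at $a_{nn}$).

Let $k+1$ be the largest index moved by $\pi$, so that $\pi(k+1)\le k$. By (2), in row $k+1$ the transposition $\tau_k$ selects a largest entry to the left of the diagonal. In every other row it selects a largest entry of the whole row, as $id$ does in all rows. Hence

$$a_{i,\pi(i)}\le a_{i,\tau_k(i)}\le a_{ii}\qquad\text{for all } i\in N,$$

and it remains to sum over $i$. ■

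To solve PAP we need not compute the column constants. In terms of the original matrix, put

$$\delta_k=w(A,id)-w(A,\tau_k)=a_{kk}+a_{k+1,k+1}-a_{k,k+1}-a_{k+1,k}\qquad(1\le k<n).$$

Since $id$ is even and every $\tau_k$ is odd, Theorem 2 shows that $id$ is a heaviest even permutation and that any $\tau_k$ minimizing $\delta_k$ is a heaviest odd permutation. The answer to WPAP is positive exactly when some $\delta_k$ is zero. Thus, for a matrix known to be Monge, both problems are solved with $O(n)$ arithmetic operations and comparisons.

Note that the proof compares $a_{i,j+1}-a_{ij}$ only with $a_{j,j+1}-a_{jj}$. Theorem 2 therefore remains true if (1) is replaced by the $(n-1)^2$ inequalities

$$(i-j)\bigl[(a_{i,j+1}-a_{ij})-(a_{j,j+1}-a_{jj})\bigr]\ge 0\qquad(i\in N,\ 1\le j<n,\ i\ne j). \tag{3}$$

This hypothesis is strictly weaker. The $3\times3$ matrix with $a_{21}=-1$ and all other entries zero satisfies (3), but it is not Monge, because $a_{32}-a_{31}<a_{22}-a_{21}$. The sorting argument described in Section 1 fails for this matrix. The only exchange available for the sequence of values $2,3,1$ leads to $2,1,3$ and lowers the weight from $0$ to $-1$.

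## 3. PAP for diagonally dominant symmetric matrices

The other class treated in [3] already has a short proof, and we claim no new idea for it. We give the argument of [3, Theorem 4], with the maximum restricted to off-diagonal entries, as it has to be. We also write out the symmetric normal form, which [3] takes from [1].

**THEOREM 3** *If $A\in\mathbb R^{n\times n}$ is symmetric and diagonally dominant, then $ap^*(A)$ contains a transposition.*

*Proof* Define $B=(b_{ij})$ by $b_{ij}=a_{ij}-\tfrac12(a_{ii}+a_{jj})$. Then $B$ is symmetric with zero diagonal, and

$$w(B,\pi)=w(A,\pi)-w(A,id)\le 0\qquad\text{for all }\pi\in P_n.$$

For $i\ne j$, the transposition $(i,j)$ has weight $2b_{ij}$ with respect to $B$, so $b_{ij}\le0$. Let $b_{kl}$ be a largest off-diagonal entry. Every $\pi\ne id$ selects at least two off-diagonal entries, so $w(B,\pi)\le 2b_{kl}=w(B,(k,l))$. Hence $(k,l)\in ap^*(B)=ap^*(A)$. ■

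For such a matrix, $id$ and $(k,l)$ solve PAP, and the answer to WPAP is positive exactly when $b_{kl}=0$. Finding $k$ and $l$ takes $O(n^2)$ operations.
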